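# The Number of Views Needed for Exact Recovery with the Potts Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many tomographic views the continuous Potts model (piecewise-constant Mumford–Shah model) needs to recover an image exactly. Suppose that the edges of the image are disjoint smooth curves which cross each line at most $k$ times. We show that, for a suitable set of at most $7k$ views, the image is the unique global minimizer of the jump length among all admissible images with the same data. The competitors may have infinitely many segments and unknown gray values in a fixed range. The number of views is independent of the number of segments, of the curvature and separation of the edges, and of the contrast. Linear growth in $k$ is necessary, and the recovery is stable under noise. For total variation, no bound in terms of $k$ exists. For edges with corners and junctions, fewer than $5k$ views give any prescribed accuracy.

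*Keywords:* Potts model, piecewise-constant Mumford–Shah model, sparse-angle tomography, Radon transform, exact recovery, ridge functions.

## 1 Introduction

A finite number of x-ray views never determines a general function, so sparse-angle tomography depends on prior knowledge. For an object made of homogeneous materials, a natural prior is the length $\|\nabla u\|_0$ of the jump set of a piecewise-constant image $u$. It leads to the Potts problem

$$\operatorname*{arg\,min}_{u}\ \gamma\|\nabla u\|_0+\|\mathcal R_\Theta u-y\|_2^2, \tag{1}$$

where $\mathcal R_\Theta$ is the Radon transform restricted to a finite set $\Theta$ of views. For exact data of an image $f$, the corresponding constrained problem is

$$\operatorname*{arg\,min}_{u}\ \|\nabla u\|_0\quad\text{subject to}\quad \mathcal R_\Theta u=\mathcal R_\Theta f. \tag{2}$$

Storath, Weinmann, Frikel and Unser [22] obtained all segments of the Shepp–Logan phantom from seven views by approximately solving a discretization of (1). Total variation (TV) needed about seventeen views for a comparable result. Their experiment raises three questions. Can the Potts model be exact with few views when there is no pixel grid? Which property of the image determines the number of views? Does the model have a provable advantage over TV?

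In this paper, we answer these questions for images whose edges are disjoint smooth closed curves. We call such images *regular*. The relevant property is the *crossing number*, the largest number of edges met by a generic line. Let $m(k)$ be the least integer such that every regular image of crossing number at most $k$ is the unique solution of (2) for some set of at most $m(k)$ views. Our main result (Theorems 2.7 and 4.1) is that

$$\lfloor k/4\rfloor\ \le\ m(k)\ \le\ 7k. \tag{3}$$

An image of crossing number four can have arbitrarily many segments, arbitrarily thin layers and arbitrarily faint inclusions. The upper bound is unaffected by any of these. In contrast, for every $m$ there is an annulus which TV minimization fails to recover from any $m$ views.

We also obtain convergence rates for (1) with a fixed set of views. For edge sets with junctions, such as that of the Shepp–Logan phantom, we prove a weaker statement: fewer than $5k$ views suffice for every prescribed accuracy.

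The views in our construction form three narrow clusters. Their directions must be generic and sufficiently close together, in a sense that depends on $f$. We show that some dependence on $f$ is unavoidable.

### 1.1 Potts Regularization with Finitely Many Views

Ramlau and Ring [19] proved existence, stability and convergence results for perimeter-penalized models. Jiang, Maass and Page [12] treated Mumford–Shah functionals under a pointwise bound, which we also impose. Such results give convergence to some solution of the noise-free problem. Since $\mathcal R_\Theta$ has an infinite-dimensional kernel, they do not show that this solution is the imaged object.

In finite dimensions, $\ell^0$ minimization recovers a $k$-sparse vector if every nonzero element of the kernel has more than $2k$ nonzero entries [5]. This argument does not transfer directly to (2). The kernel contains piecewise-constant functions of arbitrarily small jump length. Moreover, a small displacement of a curved edge changes its length to first order.

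### 1.2 Existing Uniqueness Results and Related Methods

The classical results of geometric tomography restrict the competitors. Three suitably chosen views distinguish a given planar convex body from all other convex bodies (Giering). Four suitable fixed views distinguish any two convex bodies (Gardner and McMullen). We refer to [10] for both results. Polygons [15] and shapes with algebraic boundaries [7] can be computed from finitely many moments, and Dossal, Duval and Poon [6] recover point sources from three views. The objects in these last three works depend on finitely many parameters.

For TV, recovery guarantees on a pixel grid go back to Candès, Romberg and Tao [2]; see [4] for tomography. In the continuum, Holler and Wirth [11] prove exact recovery for anisotropic TV. De Castro, Duval and Petit [3] prove stability of the edges under a non-degenerate source condition, and they describe identifiability as mostly open. We know of no earlier theorem giving exact recovery for (2) with general smooth edges, nor of such a bound in terms of the crossing number alone.

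Our proofs borrow several ideas. Peeling along a convex front is familiar from discrete tomography [16]. The involutions that parallel chords induce on a convex curve appear in the work of John [13] and in [10]. For the general theory of ridge functions, see [17]. The appendix uses an estimate of Lasota–Yorke type [14]. The excess in Section 2.4 is a static variant of the relative entropy of Fischer, Hensel, Laux and Simon [8].

### 1.3 Organization of the Article

In Section 2, we construct the views and prove exact recovery. Section 3 treats noisy data. In Section 4, we prove the lower bound and compare with TV. The appendix contains the proof of a lemma on convex arcs.

## 2 A Cluster Design for the Potts Problem

We begin with two clusters of views that force every minimizer to be close to $f$. We then add a third cluster that detects displacements of the edges. After analyzing the competitors close to $f$, we combine the two constructions.

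### 2.1 Setting

Let $B$ be the open unit disc and fix $M>0$. The admissible class $\mathcal U$ consists of all $u\in SBV(\mathbb R^2)$ with vanishing approximate gradient such that $|u|\le M$, $u=0$ outside $B$, and

$$L(u):=\|\nabla u\|_0:=\mathcal H^1(J_u)<\infty .$$

Here $J_u$ is the jump set. Problems (1) and (2) are posed on $\mathcal U$. We use the following standard facts [1, Sections 3.11, 4.1 and 4.4].

* **(F1)** A sequence in $\mathcal U$ with bounded $L$ has a subsequence converging in $L^1$ to an element of $\mathcal U$. For open $A$, the quantity $\mathcal H^1(J_u\cap A)$ is lower semicontinuous under this convergence.
* **(F2)** Up to a null set, $u\in\mathcal U$ has countably many level sets $P_l$. For open $A$, they satisfy $\sum_l\operatorname{Per}(P_l;A)=2\mathcal H^1(J_u\cap A)$.
* **(F3)** On almost every line $x_1=s$, the function $u$ is a step function. Its jumps are the points of $J_u$ on the line, and its one-sided limits are the traces of $u$. If $\nu$ is the normal of $J_u$ and $J\subset J_u$ is Borel, then $\int\#(J\cap\{x_1=s\})\,ds=\int_J|\nu_2|\,d\mathcal H^1$. The same holds with the coordinates exchanged.

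A *view* is a unit vector $\theta$. We set $\mathcal R_\theta u(s)=\int u(s\theta+t\theta^\perp)\,dt$ and $\mathcal R_\Theta=(\mathcal R_\theta)_{\theta\in\Theta}$. Since $\mathcal R_\Theta$ is bounded on $L^2(B)$, (F1) gives minimizers of (1) and (2). For $h$ supported in $\overline B$, integration against a *ridge function* $g(x\cdot\theta)$ satisfies

$$\Big|\int g(x\cdot\theta)h(x)\,dx\Big|=\Big|\int g\,\mathcal R_\theta h\,ds\Big|\le\sqrt2\,\|g\|_{C[-1,1]}\|\mathcal R_\theta h\|_2. \tag{4}$$

The *crossing number* of $f\in\mathcal U$ is the least $k$ such that, in every direction, almost every line meets $J_f$ at most $k$ times. The image $f$ is *regular* if $\Gamma=J_f$ is a nonempty finite union of disjoint $C^\infty$ simple closed curves in $B$. In this case $k\ge2$, and every line transversal to $\Gamma$ meets it at most $k$ times.

Throughout Section 2, $k\ge 2$ is finite and

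$$n=\lfloor(1+\sqrt2)k\rfloor-1 .$$

Thus $n+2-k>\sqrt2\,k$ and $n\ge2k-1$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Basic Design with Two Clusters

An *axial system of width $\eta\le1$* consists of $n$ distinct views proportional to vectors $(1,a)$ and $n$ distinct views proportional to vectors $(a,1)$, all with $|a|\le\eta$. It has at most $2n<5k$ views. Let $\mathcal W$ be the linear span of

$$x_2^{\,i}g(x_1),\qquad x_1^{\,i}g(x_2),\qquad 0\le i<n,\quad g\in C^\infty(\mathbb R).$$

Narrow axial systems approximately measure the integrals of the image against these functions.

**Lemma 2.1.** *For each axial system $\Theta_1$ of width $\eta$ there is a number $K(\Theta_1)\ge1$ with the following property. Every $w\in\mathcal W$ has a smooth approximation $\tilde w$ such that*

$$\|\tilde w-w\|_{C^r(\overline B)}\le C_{w,r}\,\eta,\qquad \Big|\int\tilde w h\Big|\le C_wK(\Theta_1)\|\mathcal R_{\Theta_1}h\|_2$$

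*for all $r\in\mathbb N$ and $h\in L^2(B)$.*

*Proof.* It suffices to consider $w=x_2^ig(x_1)$. Choose $G$ with $G^{(i)}=g$. Let $\tilde w$ be $i!$ times the divided difference of $a\mapsto G(x_1+ax_2)$ at $i+1$ of the slopes. By the Hermite–Genocchi formula, $\tilde w$ is an average of the functions $x_2^ig(x_1+ax_2)$ over $|a|\le\eta$. This gives the first estimate. The second follows from (4), because the coefficients of the divided difference depend only on the slopes. ∎

For the limiting measurements, uniqueness follows by counting jumps along lines.

**Lemma 2.2.** *Let $f\in\mathcal U$ have crossing number at most $k$. If $u\in\mathcal U$, $u\neq f$, and $\int w(u-f)=0$ for all $w\in\mathcal W$, then $L(u)>L(f)$.*

*Proof.* Put $h=u-f$. For $i=1,2$, let $A_i$ be the set of $s$ for which $h$ does not vanish almost everywhere on the line $x_i=s$. Then $|A_1|+|A_2|>0$.

On almost every such line, $h$ is a nonzero compactly supported step function whose moments of order less than $n$ vanish. Its derivative is a finite combination of point masses that annihilates all polynomials of degree at most $n$. By the Vandermonde determinant, there are at least $n+2$ masses. Hence the line contains at least $n+2-k$ points of $J_u\setminus J_f$ and at most $k$ points of $J_f\setminus J_u$. On almost every other line $x_i=s$, the two jump sets coincide.

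Since $1\le|\nu_1|+|\nu_2|\le\sqrt2$, (F3) yields

$$\mathcal H^1(J_u\setminus J_f)\ge\frac{n+2-k}{\sqrt2}\,(|A_1|+|A_2|)>k\,(|A_1|+|A_2|)\ge\mathcal H^1(J_f\setminus J_u).\qquad∎$$

The next result needs no smoothness of the edges.

**Theorem 2.3.** *Let $f\in\mathcal U$ have crossing number at most $k$. Let $\Theta_1^j$ be axial systems whose widths tend to zero, and let $u_j\in\mathcal U$ satisfy*

$$\limsup_j L(u_j)\le L(f),\qquad K(\Theta_1^j)\,\|\mathcal R_{\Theta_1^j}(u_j-f)\|_2\to0 .$$

*Then $u_j\to f$ in $L^1$ and $L(u_j)\to L(f)$.*

*In particular, let $\delta>0$. For every sufficiently narrow axial system, all solutions $u$ of (2) satisfy $\|u-f\|_1+|L(u)-L(f)|<\delta$.*

*Proof.* By (F1), every subsequence has an $L^1$ cluster point $u\in\mathcal U$ with $L(u)\le L(f)$. Lemma 2.1 gives $\int w(u-f)=0$ for all $w\in\mathcal W$, so $u=f$ by Lemma 2.2. Lower semicontinuity gives convergence of the lengths. The last assertion follows because solutions of (2) satisfy both hypotheses. ∎

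### 2.3 Design of the Third Cluster

To control displacements of the edges, we represent arbitrary smooth functions on $\Gamma$ by ridge functions. The main difficulty arises where the rays are tangent to $\Gamma$, so we treat this situation first.

Fix a direction $\theta$ and write $s=x\cdot\theta$, $t=x\cdot\theta^\perp$ and $\ell_a=s+at$. Functions of $\ell_a$ are ridge functions for the view proportional to $\theta+a\theta^\perp$. We call $a$ the *slope* of this view.

A *cap* is a smooth arc $s=q(t)$, defined on a compact interval around $0$, with $q(0)=q'(0)=0$ and $q''>0$. It is *conic* if it lies on a conic, and *nowhere conic* if none of its subarcs does.

Let $q[t,t']$ denote the divided difference. For small $a$ and $t$, the equation $q[t,t']=-a$ has a unique small solution $t'=\sigma_a(t)$. It is smooth in $(a,t)$, and

$$\sigma_a(t)=-t-2a/q''(0)+O(a^2+t^2). \tag{5}$$

The involution $\sigma_a$ exchanges the two points of the cap on a level line of $\ell_a$.

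**Lemma 2.4.** *Consider a conic or nowhere conic cap, and let $C_0>0$. For every sufficiently small $\varepsilon>0$ there is an open dense set of triples $(a_1,a_2,a_3)\in(-\varepsilon/4,\varepsilon/4)^3$ with the following property. For almost every $a_4$ sufficiently close to $a_3$, each $F\in C_c^\infty(-C_0\varepsilon,C_0\varepsilon)$ can be written as*

$$F=\sum_{j=1}^4\big(G_j+G_j\circ\sigma_{a_j}\big),\qquad G_j\in C_c^\infty(-\varepsilon^{2/3},\varepsilon^{2/3}).$$

The proof is given in the appendix. In a Morse coordinate for $\ell_a$ on the cap, $\sigma_a$ is the reflection at $0$. By Whitney's theorem [23], a smooth even function is a smooth function of the square. The representation in Lemma 2.4 therefore gives

$$F=\sum_{j=1}^4g_j\circ\ell_{a_j}\ \text{ on the cap},\qquad g_j\in C^\infty(\mathbb R),\quad g_j=0\ \text{ on }[C\varepsilon^{4/3},\infty), \tag{6}$$

where $C$ depends only on the cap.

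**Theorem 2.5.** *Let $\Gamma$ be the jump set of a regular image of crossing number at most $k$. There are a set $\Theta_0$ of $2k+2$ views, an integer $r\ge1$ and a constant $C$ such that every $F\in C^\infty(\Gamma)$ has a representation*

$$F(x)=\sum_{\vartheta\in\Theta_0}g_\vartheta(x\cdot\vartheta)\quad(x\in\Gamma),\qquad \sum_{\vartheta\in\Theta_0}\|g_\vartheta\|_{C^1[-1,1]}\le C\|F\|_{C^r(\Gamma)},$$

*with $g_\vartheta\in C^\infty(\mathbb R)$.*

*Proof.* It suffices to prove that a representation exists. The estimate then follows from the open mapping theorem for Fréchet spaces.

*Step 1: the central direction.* Let $\Gamma_c$ be the open set of points near which $\Gamma$ lies on a conic. Its boundary in $\Gamma$ is closed and nowhere dense. We choose $\theta$ such that $s|_\Gamma$ has nondegenerate critical points with distinct critical values, none of the points lying on $\partial\Gamma_c$.

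These conditions hold for an open dense set of $\theta$. Indeed, nondegeneracy follows from Sard's theorem for the normal map. Nondegenerate critical points $x_i$ move along $\Gamma$ with nonzero speed as $\theta$ rotates. The angular derivative of $(x_i-x_l)\cdot\theta$ is $(x_i-x_l)\cdot\theta^\perp$, which is nonzero whenever two critical values coincide.

*Step 2: pieces and slopes.* A noncritical level line of $s$ meets $\Gamma$ at most $k$ times. A critical level line meets it at most $k-1$ times, since a suitable nearby level line has one more intersection.

Around the intersection points of each level line, choose short closed arcs with pairwise disjoint $t$-ranges. We call them *pieces*. We require $ds\ne0$ on the noncritical pieces. A critical piece is to be a graph over $t$ with nonvanishing second derivative, and either conic or nowhere conic.

These pieces cover $\Gamma$ in an open strip around the line. By compactness, there are finitely many such systems of pieces and a number $\delta>0$ such that each set $\Gamma\cap\{s_0\le s\le s_0+\delta\}$ is covered by one system. The constants below depend only on these systems.

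Let $\varepsilon$ be small. For $|a|\le\varepsilon$, the function $\ell_a$ has no critical point on a noncritical piece. On a critical piece it has exactly one, at $t$-distance less than $C_0\varepsilon$ from that of $s$.

Choose $k-1$ distinct slopes in $[-\varepsilon,-\varepsilon/2]$ and $k-1$ distinct slopes in $[\varepsilon/2,\varepsilon]$. Add four distinct slopes $a_1,\dots,a_4\in(-\varepsilon/4,\varepsilon/4)$ for which Lemma 2.4 holds on all the finitely many pieces at local minima of $s$. These slopes define $\Theta_0$.

*Step 3: peeling.* Let $\mathcal T$ be the space of representable functions. Call $x\in\Gamma$ *good* if all smooth functions supported in some neighborhood of $x$ belong to $\mathcal T$. Let $S$ be the compact set of points that are not good. By a partition of unity, $\mathcal T$ contains every smooth function whose support misses $S$. We suppose that $S\neq\emptyset$ and derive a contradiction.

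For each chosen slope $a$, let $S_a$ be the set of minimizers of $\ell_a$ on $S$. We first observe that

$$\text{if }S_a=\{x\},\text{ then }x\text{ is a critical point of }\ell_a|_\Gamma. \tag{7}$$

Otherwise, $\ell_a$ is a coordinate on $\Gamma$ in a neighborhood of $x$. A function $F$ supported sufficiently near $x$ agrees on that neighborhood with $g\circ\ell_a$, where $g$ is supported near $\ell_a(x)$. The support of $g\circ\ell_a-F$ misses $S$. Hence $F\in\mathcal T$, and $x$ would be good.

Let $s_0=\min_S s$. All sets $S_a$ lie in $\{s_0\le s\le s_0+2\varepsilon\}$. We use the system of pieces that covers $\Gamma\cap\{s_0\le s\le s_0+\delta\}$. If $a<a'$, $x\in S_a$ and $x'\in S_{a'}$, then adding the two minimality inequalities gives $t(x)\ge t(x')$. Each gap between the $t$-ranges of consecutive pieces is therefore spanned by at most one $S_a$. So the number of slopes for which $S_a$ meets two pieces is less than the number of pieces.

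By (7), no $S_a$ is contained in a noncritical piece. Hence the system has a critical piece $\Gamma^*$, and it has at most $k-1$ pieces. All but at most $k-2$ slopes satisfy $S_a\subset\Gamma^*$. In particular, there are chosen slopes with

$$a_-\le-\varepsilon/2,\qquad a_+\ge\varepsilon/2,\qquad S_{a_-}\cup S_{a_+}\subset\Gamma^* .$$

Note that $S_{a_-}$ and $S_{a_+}$ cannot share two points, because $(\ell_{a_-},\ell_{a_+})$ is injective. We move the origin to the critical point of $s$ on $\Gamma^*$ and write this piece as $s=q(t)$.

*Step 4: the case $q''<0$.* Both functions $\ell_{a_\pm}$ are strictly concave in $t$ on $\Gamma^*$. If $S\cap\Gamma^*$ is a single point, then (7) makes it critical for both, which is impossible. Otherwise, $S_{a_\pm}$ can contain only the two outermost points of $S\cap\Gamma^*$. It cannot contain the critical point of $\ell_{a_\pm}$, which is a strict maximum. By (7), both $S_{a_-}$ and $S_{a_+}$ contain both outermost points, a contradiction.

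*Step 5: the case $q''>0$.* We have $\ell_{a_\pm}\ge-C\varepsilon^2$ on $\Gamma^*$, and hence on all of $S$. We claim that

$$\ell_{a_j}\ge c\,\varepsilon\quad\text{on }S\setminus\Gamma^*,\qquad j=1,\dots,4. \tag{8}$$

On the other pieces, $|t|\ge c$. Where $t>0$, we use $\ell_{a_j}=\ell_{a_-}+(a_j-a_-)t\ge-C\varepsilon^2+\varepsilon t/4$. Where $t<0$, we use $a_+$ instead. The remaining points of $S\setminus\Gamma^*$ satisfy $s\ge s_0+\delta\ge\delta-2\varepsilon$, since $s\ge0$ on $S_{a_+}$. They also satisfy $|t|\le2$. This proves (8) for small $\varepsilon$.

Let $F$ be supported in the part $|t|<C_0\varepsilon$ of $\Gamma^*$, and let $p$ be the ridge sum (6). The function $p|_\Gamma-F$ vanishes on $\Gamma^*$ and near its endpoints. Since $C\varepsilon^{4/3}<c\varepsilon$, its support misses $S$ by (8). Thus $F\in\mathcal T$, and this part of $\Gamma^*$ is good.

On each of the two remaining subarcs of $\Gamma^*$, both $\ell_{a_\pm}$ increase strictly with $|t|$ and have no critical point. Hence $S_{a_\pm}$ can contain only the innermost point of $S$ on each subarc. By (7), both points exist and belong to both sets. This is again a contradiction. ∎

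### 2.4 Competitors Close to the Imaged Object

Let $f$ be regular. Denote by $\Omega_0$ the unbounded component of $\mathbb R^2\setminus\Gamma$ and by $\Omega_1,\dots,\Omega_I$ the bounded ones. With $r$ from Theorem 2.5, put

$$\|\varphi\|_{-r}=\sup\Big\{\int_\Gamma F\varphi:\ F\in C^\infty(\Gamma),\ \|F\|_{C^r}\le1\Big\}.$$

We describe a nearby competitor by a change $d$ of the gray values, a weighted edge displacement $\varphi$, and an excess $E$. The excess accounts for oscillations and additional segments.

**Lemma 2.6.** *Let $u_j\in\mathcal U$, with $u_j\to f$ in $L^1$ and $L(u_j)\to L(f)$. Along a subsequence, there are $d\in\mathbb R^I$, $\varphi\in L^\infty(\Gamma)$ and $E\ge0$, depending on $j$, such that $d$, $E$ and $b:=\|\varphi\|_{-r}$ tend to zero. Writing $u=u_j$, we have*

$$E\le2\big(L(u)-L(f)\big)+Cb+o(E), \tag{9}$$

$$\Big|\int p\,(u-f)-\sum_{i=1}^I d_i\int_{\Omega_i}p-\int_\Gamma p\,\varphi\Big|\le o(E+b)\,\|p\|_{C^1(\overline B)}, \tag{10}$$

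$$\|u-f\|_1^2\le C\,(E+b+|d|). \tag{11}$$

*Estimate (10) holds uniformly in $p\in C^1(\overline B)$.*

*Proof.* Choose a smooth unit normal $\mathbf n$ on $\Gamma$. For small $\rho>0$, the map $(\sigma,z)\mapsto\sigma+z\mathbf n(\sigma)$ embeds $\Gamma\times[-\rho,\rho]$ into $B$. Let $\Gamma_\rho$ be the tube $|z|<\rho$, and extend $\mathbf n$ constantly in $z$. The area element is $(1+\kappa z)\,d\sigma\,dz$, where $\kappa=\operatorname{div}\mathbf n|_\Gamma$.

*Step 1: gray values.* For $0<\beta<\rho$, the set $D=\{x\in\Omega_i\cap2B:\operatorname{dist}(x,\Gamma)>\beta\}$ is a connected smooth domain. Lower semicontinuity on the tube $|z|<\beta$ shows that $\mathcal H^1(J_u\cap D)\to0$. The Poincaré inequality and (F2) give

$$\sum_l\min(|D\cap P_l|,|D\setminus P_l|)\to0 .$$

Hence one level set of $u$ fills $D$ up to area $o(1)$. For any two values of $\beta$, it is eventually the same level set. Write its value as $f|_{\Omega_i}+d_i$. Then $d_i\to0$, and $d_0=0$ because $u=0$ outside $B$. The function $\tilde f=f+\sum_id_i1_{\Omega_i}$ satisfies $|\{u\ne\tilde f\}|\to0$.

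Passing to a subsequence, we may assume that the level sets $G_\alpha$ of $\tilde f$ do not depend on $j$. Each curve of $\Gamma$ separates two different sets $G_\alpha$, so $\sum_\alpha\operatorname{Per}(G_\alpha)=2L(f)$. Let $v_\alpha$ be the value of $\tilde f$ on $G_\alpha$, and set

$$P_\alpha=\{u=v_\alpha\},\qquad e_\alpha=1_{P_\alpha}-1_{G_\alpha},\qquad X=\mathbb R^2\setminus\bigcup_\alpha P_\alpha,$$

$$Q=|X|+\sum_\alpha\int|e_\alpha|\min\big(\operatorname{dist}(x,\partial G_\alpha),\rho\big)\,dx .$$

Then $\|e_\alpha\|_1\to0$ and $Q\to0$.

*Step 2: linearization.* In each component of $\Gamma_\rho$, we use the indices $-$ and $+$ for the sets $G_\alpha$ on the sides $z<0$ and $z>0$. Let $Y$ consist of the points of $\Gamma_\rho$ where $u\notin\{v_-,v_+\}$ and the points outside $\Gamma_\rho$ where $u\neq\tilde f$. A point of $Y\cap P_\alpha$ lies outside $G_\alpha$, at distance at least $\rho$ from $\partial G_\alpha$. Hence $|Y|\le CQ$.

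On $\Gamma_\rho\setminus Y$ we have $e_+=-e_-$ and $u-\tilde f=(v_--v_+)e_-$. Define

$$\psi(\sigma)=\int_{-\rho}^{\rho}e_-(\sigma+z\mathbf n)\,dz,\qquad\varphi=(v_--v_+)\psi .$$

The factor $v_--v_+$ is locally constant, bounded, and bounded away from zero. Thus $\|\psi\|_{-r}\le Cb$ and $b\to0$. Since $p(\sigma+z\mathbf n)(1+\kappa z)=p(\sigma)+O(|z|\,\|p\|_{C^1})$, we obtain

$$\int_{\Gamma_\rho}p\,e_-=\int_\Gamma p\,\psi+O(Q\|p\|_{C^1}). \tag{12}$$

This proves (10) with $CQ$ in place of $o(E+b)$.

*Step 3: the excess.* Choose $\zeta\in C_c^\infty(-\rho,\rho)$ with $\zeta(0)=1$ and $0\le\zeta<1$ elsewhere. Let $\xi_\alpha=\mp\zeta(z)\mathbf n$ in the components of $\Gamma_\rho$ where $G_\alpha=G_\pm$, and let $\xi_\alpha=0$ elsewhere. On $\partial G_\alpha$, this field is the outer normal. With $\nu_\alpha$ the outer normal of $P_\alpha$, define

$$E=\operatorname{Per}(X)+\sum_\alpha\int_{\partial^*P_\alpha}(1-\xi_\alpha\cdot\nu_\alpha)\,d\mathcal H^1 .$$

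By (F2), $\operatorname{Per}(X)+\sum_\alpha\operatorname{Per}(P_\alpha)\le2L(u)$. The divergence theorem therefore gives

$$E\le2\big(L(u)-L(f)\big)-\sum_\alpha\int e_\alpha\operatorname{div}\xi_\alpha .$$

In particular, $E\to0$. The last sum equals $\int_{\Gamma_\rho}(e_--e_+)\operatorname{div}(\zeta\mathbf n)$, which is $2\int_\Gamma\kappa\psi+O(Q)$ by (12). Hence

$$E\le2\big(L(u)-L(f)\big)+C(b+Q). \tag{13}$$

*Step 4: the estimate $Q=o(E+b)$.* The isoperimetric inequality gives $|X|\le E^2$. Fix $\beta\in(0,\rho)$. We split the integrals in $Q$ at distance $\beta$ from $\partial G_\alpha$.

For the outer part, take a Lipschitz cutoff $\chi$ that is $0$ within distance $\beta/2$ of $\partial G_\alpha$ and $1$ beyond distance $\beta$. Where $\chi\ne0$, we have $|\xi_\alpha|\le1-c_\beta$ and $1_{G_\alpha}$ is locally constant. Thus $|D(\chi e_\alpha)|(\mathbb R^2)\le C_\beta(E+Q)$. The embedding $BV(\mathbb R^2)\subset L^2(\mathbb R^2)$ yields

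$$\int_{\{\operatorname{dist}(\cdot,\partial G_\alpha)>\beta\}}|e_\alpha|\le C_\beta(E+Q)^2 . \tag{14}$$

For the inner part, we slice $1_{P_-}$ in the coordinates $(\sigma,z)$. Call $\sigma$ exceptional if its slice jumps from $0$ to $1$ as $z$ increases. For almost every such $\sigma$, this happens at a point of $\partial^*P_-$ with $\nu_-\cdot\mathbf n<0$. There the integrand of $E$ is at least $1$. Since the projection onto $\Gamma$ is Lipschitz, the exceptional $\sigma$ have measure at most $CE$.

For almost every other $\sigma$, the slice is $1_{\{z<\psi(\sigma)\}}$, so that $\int|z||e_-|\,dz=\psi(\sigma)^2/2$. Using $e_+=-e_-$ off $Y$, we get

$$\int_{\{|z|<\beta\}}|z|\,(|e_-|+|e_+|)\le C\|\psi\|_2^2+C\beta^2E+C\beta Q . \tag{15}$$

Next, $|\nu_-\cdot\mathbf n^\perp|^2\le2(1-\xi_-\cdot\nu_-)$. The perimeters are bounded, so the Cauchy–Schwarz inequality gives

$$|D\psi|(\Gamma)\le C\int_{\partial^*P_-\cap\Gamma_\rho}|\nu_-\cdot\mathbf n^\perp|\,d\mathcal H^1\le C\sqrt E .$$

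The embedding $BV(\Gamma)\subset L^2(\Gamma)$ is compact. By Ehrling's lemma, $\|\psi\|_2\le\beta|D\psi|(\Gamma)+C_\beta\|\psi\|_{-r}$. Together with (14) and (15), this gives

$$Q\le C\beta(E+Q)+C_\beta\big((E+Q)^2+b^2\big),$$

where $C$ is independent of $\beta$. Since $E,Q,b\to0$ and $\beta$ is arbitrary, $Q=o(E+b)$. Now (9) follows from (13), and (10) follows from Step 2.

Finally, $\|e_\alpha\|_1\le C\beta+Q/\beta$ for all $\beta\in(0,\rho)$. Hence $\|e_\alpha\|_1\le C\sqrt Q$ and $\|u-f\|_1\le C(|d|+\sqrt Q)$. This implies (11). ∎

### 2.5 Exact Recovery

**Theorem 2.7.** *Let $f$ be a regular image of crossing number at most $k$, and let $\Theta_0$ be as in Theorem 2.5. For every sufficiently narrow axial system $\Theta_1$, the set $\Theta=\Theta_0\cup\Theta_1$ has fewer than $7k$ views, and there is a constant $C$ such that*

$$\|\nabla f\|_0+\frac1C\|u-f\|_1^2\ \le\ \|\nabla u\|_0+C\,\|\mathcal R_\Theta u-\mathcal R_\Theta f\|_2\qquad\text{for all }u\in\mathcal U. \tag{16}$$

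*In particular, $f$ is the unique solution of (2).*

*Proof.* The number of views is at most $2k+2+2n\le(4+2\sqrt2)k<7k$.

We first construct functions $w_1,\dots,w_I\in\mathcal W$ with

$$w_i|_\Gamma=0,\qquad\int_{\Omega_l}w_i=\delta_{il}\qquad(1\le i,l\le I). \tag{17}$$

By Sard's theorem, some vertical line meets $\Omega_i$ and is transversal to $\Gamma$. In a strip around this line, $\Gamma$ consists of at most $k$ ordered smooth graphs over $x_1$. One of the bounded gaps between consecutive graphs belongs to $\Omega_i$.

Let $H(x_1,\cdot)$ be the Hermite interpolation polynomial that equals $0$ on the graphs below this gap, equals $1$ on those above it, and has derivative zero on all of them. Put $w_i=g(x_1)\partial_2H$, where $g$ is smooth, is supported in the strip, and has integral $1$. The degree of $w_i$ in $x_2$ is at most $2k-2<n$, so $w_i\in\mathcal W$. Integration in $x_2$ gives (17).

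Suppose that the theorem fails. Then there are axial systems $\Theta_1^j$ of width $1/j$ for which (16) fails for every $C$. Taking $C=jK(\Theta_1^j)$, we find $u_j\in\mathcal U$ with

$$L(u_j)-L(f)+j\,\omega_j<\frac1j\|u_j-f\|_1^2,\qquad\omega_j:=K(\Theta_1^j)\,\|\mathcal R_{\Theta_0\cup\Theta_1^j}(u_j-f)\|_2 . \tag{18}$$

The norms $\|u_j-f\|_1$ are bounded. Hence $\omega_j\to0$ and $\limsup L(u_j)\le L(f)$. By Theorem 2.3, Lemma 2.6 applies. We pass to its subsequence and drop the index from $u_j$ and $\omega_j$.

In (10), first take for $p$ the ridge sums of Theorem 2.5 with $\|F\|_{C^r}\le1$. Using (4), we obtain

$$b\le C(|d|+\omega)+o(E+b).$$

Next take for $p$ the approximations $\tilde w_i$ of Lemma 2.1, which converge to $w_i$ in $C^r(\overline B)$. By (17),

$$|d|\le C\omega+o(E+b+|d|).$$

The constants do not depend on $j$. Together, these estimates give $b+|d|\le C\omega+o(E)$. Inserting this into (9) and (11), we find for large $j$ that

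$$E+\omega\le4\big(L(u)-L(f)\big)+C\omega,\qquad\|u-f\|_1^2\le C(E+\omega).$$

With (18), this yields

$$E+\omega<\frac4j\|u-f\|_1^2\le\frac Cj(E+\omega),$$

which is impossible for large $j$. ∎

## 3 Application to Noisy Radon Data

Inequality (16) gives rates for the Potts problem (1). The set of views stays fixed as the noise tends to zero, and no source condition is assumed.

**Theorem 3.1.** *Let $f$ and $\Theta$ be as in Theorem 2.7. There is a constant $C$ with the following property. If $\delta>0$ and $\|y-\mathcal R_\Theta f\|_2\le\delta$, then every minimizer $u$ of (1) with $\gamma=\delta$ satisfies*

$$\|u-f\|_1\le C\sqrt\delta,\qquad\big|\,\|\nabla u\|_0-\|\nabla f\|_0\big|\le C\delta .$$

*Proof.* Put $\omega=\|\mathcal R_\Theta u-y\|_2$ and $\Delta=L(u)-L(f)$. Comparison with $f$ gives $\delta\Delta+\omega^2\le\delta^2$, so $\Delta\le\delta$. By (16), $\Delta\ge-C(\omega+\delta)$. It follows that $\omega^2\le\delta^2+C\delta(\omega+\delta)$, and hence $\omega\le C\delta$. Thus $|\Delta|\le C\delta$, and (16) gives $\|u-f\|_1^2\le C\delta$. ∎

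## 4 Further Results

We show that the number of views in Theorem 2.7 has the optimal order, that their directions must depend on the image, and that TV admits no such theorem.

The first two proofs use classical switching components; see [10]. If $v_1,\dots,v_m$ are vectors parallel to the rays of the views in $\Theta$, then

$$\mathcal R_\Theta\big(h*(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_m})\big)=0\qquad\text{for all }h\in L^1(\mathbb R^2). \tag{19}$$

### 4.1 A Linear Lower Bound

**Theorem 4.1.** *For every $m\ge1$ there is a regular image $f$ of crossing number at most $4m+4$ which is not a solution of (2) for any set of at most $m$ views.*

*Proof.* It suffices to consider exactly $m$ views. We first work in the whole plane. Put $\alpha=\pi/(2m+2)$, $D=1+m\cot\alpha$, $\eta=2^{-m-1}$ and $c=M/(2^m+1)$. Choose compact convex sets $K_0,\dots,K_m$ with smooth boundaries such that

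$$[-D,D]\times[i,i+\eta]\subset K_i\subset\mathbb R\times[i,i+\eta],$$

and let $f_0=c\sum_i1_{K_i}$.

Suppose that all rays make an angle of at least $\alpha$ with the horizontal. We can then take $v_j=(\tau_j,1)$ with $|\tau_j|\le\cot\alpha$. Set

$$u=f_0-c\,1_{[0,1]\times[0,\eta]}*(\delta_0-\delta_{v_1})*\dots*(\delta_0-\delta_{v_m}).$$

By (19), $u$ has the same data as $f_0$. Also $|u|\le M$.

The modification consists of $2^m$ rectangles whose horizontal sides all lie in $J_{f_0}$. New jumps can therefore arise only on their vertical sides, of total length at most $2^{m+1}\eta=1$. Exactly one rectangle lies in $K_0$, and $u=0$ on it. Its two horizontal sides, of total length $2$, leave the jump set. Hence $L(u)\le L(f_0)-1$.

Now take $m+1$ copies of $f_0$, rotated by $l\pi/(m+1)$ for $l=0,\dots,m$. Scale them down and place them in disjoint small discs in $B$ such that no line meets three discs. Their sum $f$ has crossing number at most $4(m+1)$.

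A given ray direction makes an angle less than $\alpha$ with the stripes of at most one copy. For any $m$ views, the above modification therefore applies to at least one copy. ∎

Theorems 2.7 and 4.1 prove (3). For $2\le k<8$, the lower bound is trivial.

### 4.2 Dependence of the Views on the Image

**Proposition 4.2.** *For every finite nonempty $\Theta$ there is a regular image of crossing number at most $4$ which is not the unique solution of (2).*

*Proof.* Let $e_1,\dots,e_m$ be the pairwise nonparallel ray directions, and put $v_j=\lambda_je_j$. For generic $\lambda$, the $2^m$ subset sums of the $v_j$ are distinct and no three are collinear.

Indeed, for three different subsets, collinearity reads

$$\sum_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)\,\lambda_i\lambda_j\det(e_i,e_j)=0,$$

where $\alpha$ and $\beta$ are differences of their indicator vectors. These differences are linearly independent, so the polynomial is nonzero.

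Place equal small discs of value $M$ at the subset sums, and scale the configuration into $B$. The discs belonging to even subsets and those belonging to odd subsets form two images of crossing number at most $4$. They have the same jump length and, by (19), the same data. ∎

### 4.3 Comparison with Total Variation

**Proposition 4.3.** *For every $m$ there is an annulus $A\subset B$ with the following property. Let $f=M1_A$. For any $m$ views there is a function $u\in BV(\mathbb R^2)$, supported in $B$ and with $|u|\le M$, which has the same data as $f$ and smaller total variation.*

*Proof.* Let $A=\{1/2-\eta<|x|<1/2\}$. Fix a smooth probability density on $(-1/(4m),1/(4m))$, with primitive $\Psi$. Let $\mu_\theta$ be the corresponding measure on the line $\mathbb R\theta^\perp$. In the coordinates $(s,t)$, the convolution of $\mu_\theta$ with the indicator of the centered disc of radius $R$ is

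$$\Psi\big(t+h_R(s)\big)-\Psi\big(t-h_R(s)\big),\qquad h_R(s)=(R^2-s^2)_+^{1/2}.$$

The map $R\mapsto h_R$ is continuous into $W^{1,1}\cap L^\infty$. Hence $f*\mu_\theta\to0$ in $W^{1,1}\cap L^\infty$ as $\eta\to0$. By rotational symmetry, the convergence is uniform in $\theta$.

Put $u=f-f*(\delta_0-\mu_{\theta_1})*\dots*(\delta_0-\mu_{\theta_m})$. This function is supported in $B$ and has the same data as $f$. It is a signed sum of $2^m-1$ terms, each of which is some $f*\mu_{\theta_j}$ convolved with a probability measure. Thus $\|u\|_\infty$ and $|Du|(\mathbb R^2)$ tend to zero, uniformly in the views. On the other hand, $|Df|(\mathbb R^2)\to2\pi M$. ∎

Every annulus has crossing number $4$. The design of Theorem 2.7 recovers it from at most $26$ views, however thin it is.

## 5 Conclusion

For images with disjoint smooth edges, the worst-case number of views needed by the Potts model is proportional to the crossing number. With this number of views, the imaged object is the unique global minimizer, and the regularized problem converges at a Hölder rate. Total variation can require arbitrarily many views at crossing number four.

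The results have limits. They concern global minimizers, not the output of a particular algorithm. The widths of the clusters and the stability constants are not explicit, and narrow clusters can be badly conditioned. For edges with junctions, we have proved arbitrary accuracy with a fixed number of views, but not exactness. In particular, we do not prove that seven views recover the continuous Shepp–Logan phantom, some of whose ellipses cross. Exact recovery of junctions from $O(k)$ views remains open.

## Appendix A. Proof of Lemma 2.4

Write $\sigma_j=\sigma_{a_j}$, and let $Z$ be the space of all sums appearing in the lemma. We write $F\equiv G$ if $F-G\in Z$. Then $F\equiv-F\circ\sigma_j$. Hence $F\equiv F\circ V$ for every composition $V$ of an even number of the $\sigma_j$, provided that all intermediate supports lie in $(-\varepsilon^{2/3},\varepsilon^{2/3})$.

By (5), all supports below stay within $C\varepsilon$ of the origin, with $C$ depending only on the cap and on $C_0$. So this proviso holds for small $\varepsilon$.

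The map $T=\sigma_3\circ\sigma_4$ is the identity for $a_4=a_3$. On the region considered, $\partial T/\partial a_4=2/q''(0)+O(\varepsilon)$. Thus $T$ moves all points in the same direction, by an amount comparable to $|a_4-a_3|$. Put

$$\Pi F=\sum_iF\circ T^i,$$

where the sum runs over the iterates that stay in the region. If $\chi$ is smooth and compactly supported with $\sum_i\chi\circ T^i=1$ on the support of $F$, then

$$F=\sum_i(\chi\circ T^{-i})F\ \equiv\ \chi\,\Pi F. \tag{20}$$

### A.1 Conic Caps

Up to an affine map, the cap is parametrized by $(\cos z,\sin z)$, $(\cosh z,\sinh z)$ or $(z,z^2)$. In each case, the direction of a chord is determined by the sum of the parameters of its endpoints. We shift $z$ so that it vanishes at $t=0$. Then $\sigma_j(z)=2z_j-z$, where $z_j$ is the image of $a_j$ under a local diffeomorphism.

Hence $T$ is the translation by $\tau=2(z_3-z_4)$, and $\sigma_1\circ\sigma_2$ is the translation by $\tau'=2(z_1-z_2)$. Let $a_1\ne a_2$. For almost every $a_4$, there is $c>0$ such that

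$$|1-e^{2\pi\mathrm il\tau'/\tau}|\ge c\,l^{-2}\qquad\text{for all integers }l\ne0 . \tag{21}$$

Subtracting an element of $Z$, we may assume that $\int F\,dz=0$. Then $\Pi F$ is a smooth $\tau$-periodic function of mean zero. By (21) and Fourier series, $\Pi F=P-P(\cdot+\tau')$ for a smooth $\tau$-periodic function $P$.

Choose $\chi$ supported in $[-|\tau|,|\tau|]$ with $\Pi\chi=1$, and put $G=\chi P$. Then $F$ and $G-G(\cdot+\tau')$ have the same image under $\Pi$. By (20),

$$F\equiv G-G(\cdot+\tau')\equiv0 .$$

### A.2 Nowhere Conic Caps

*Step 1: a contraction.* The equations

$$a_3=-q[t_1,t_2],\qquad a_2=-q[t_2,t_3],\qquad a_1=-q[t_3,t_1]$$

define a local diffeomorphism between $(t_1,t_2,t_3)$ and $(a_1,a_2,a_3)$ at the origin. The orientation-reversing map $W=\sigma_1\circ\sigma_2\circ\sigma_3$ fixes $t_1=O(\varepsilon)$. We claim that the open condition $W'(t_1)\ne-1$ holds for a dense set of triples.

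Otherwise, $W'(t_1)=-1$ on an open set of triples of distinct points. Write $X(t)=(q(t),t)$. Fix $X_2=X(t_2)$ and $X_3=X(t_3)$, and let $X=X(t_1)$ vary. For $i=2,3$, define

$$D_i=\det(X',X-X_i),\qquad N_i(x)=\det(X'(t_i),x-X_i),\qquad N(x)=\det(x-X_2,x-X_3).$$

The functions $N_2,N_3,N$ are affine. Differentiating the invariance of $\ell_a$ under $\sigma_a$ gives

$$\sigma_a'(t)=\frac{\det(X'(t),X(t')-X(t))}{\det(X'(t'),X(t')-X(t))},\qquad t'=\sigma_a(t).$$

Therefore

$$W'(t_1)=-\frac{D_2\,N_2(X_3)\,N_3(X)}{D_3\,N_3(X_2)\,N_2(X)} .$$

All these factors, and $N(X)$, are nonzero by strict convexity. The vector identity $N(X)X'=D_3(X-X_2)-D_2(X-X_3)$ gives

$$N(X)\,\frac{d}{dt_1}\log\left|\frac{N_2(X)N_3(X)}{N(X)^2}\right|=\frac{D_2N_2(X_3)}{N_2(X)}-\frac{D_3N_3(X_2)}{N_3(X)} .$$

The right-hand side vanishes when $W'(t_1)=-1$. A subarc of the cap then lies on a conic $N_2N_3=\mathrm{const}\cdot N^2$. This contradiction proves the claim.

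Fix a triple with $W'(t_1)\ne-1$. One of $W^2$ and $W^{-2}$, which we call $V$, has derivative $\lambda\in(0,1)$ at $t_1$. By Sternberg's theorem [21], a smooth local diffeomorphism of the line with such a fixed point is smoothly conjugate to its linear part. So there is a coordinate $x$, centered at $t_1$, in which $V(x)=\lambda x$. We scale it so that it is defined for $|x|\le3$, corresponding to a $t$-interval of length at most $\varepsilon$.

*Step 2: folding.* From now on, constants may depend on the triple but not on $\tau:=|a_4-a_3|$, unless this is indicated. Replacing $T$ by its inverse if necessary, we have, for small $\tau>0$,

$$T(x)-x\ge c\tau\quad\text{on }[-2,2],\qquad\|T-\mathrm{id}\|_{C^2[-2,2]}\le C\tau .$$

At most $C/\tau$ iterates of a point lie in $[-2,2]$. By the chain rule, these iterates have first and second derivatives bounded by $C$.

Let $\mathcal D$ be the space of smooth functions supported in $|x|\le1$. For small $\tau$, each point with $|t|\le C_0\varepsilon$ has a $T$-iterate in $|x|<1$. By a partition of unity, the given $F$ is equivalent to an element of $\mathcal D$. It therefore suffices to show that $\mathcal D\subset Z$.

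Let $H$ be a fixed smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$, and put $\chi(x)=H(T(x)/\tau)-H(x/\tau)$. The sum $\sum_i\chi\circ T^i$ telescopes to $1$. Moreover,

$$\operatorname{supp}\chi\subset[-C_1\tau,C_1\tau],\qquad|\chi^{(i)}|\le C\tau^{-i}\quad(i=0,1,2).$$

Choose a nonzero even function $G_0\in\mathcal D$ that is nonincreasing in $|x|$. Then $F_0(x)=G_0(x)-G_0(x/\lambda)$ is nonnegative and nonzero, and it belongs to $Z\cap\mathcal D$. For small $\tau$, it satisfies $\Pi F_0(0)\ge c/\tau$.

For $F\in\mathcal D$, put

$$P=\Pi(F-\mu F_0),\qquad\mu=\frac{\Pi F(0)}{\Pi F_0(0)} .$$

Then $|\mu|\le C\|F\|_\infty$ and $|P''|\le C\tau^{-1}\|F\|_{C^2}$. Since $P(0)=P(T(0))=0$, Rolle's theorem gives

$$|P^{(i)}|\le C\tau^{1-i}\|F\|_{C^2}\quad\text{on }\operatorname{supp}\chi,\qquad i=0,1,2 .$$

*Step 3: stretching.* Choose the integer $l$ with $C_1\tau\le\lambda^l<C_1\tau/\lambda$, and define

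$$\mathcal KF(x)=(\chi P)(\lambda^lx).$$

The linear operator $\mathcal K$ maps $\mathcal D$ to itself. Equation (20) and invariance under $V$ give $\mathcal KF\equiv F$. By Step 2,

$$\|\mathcal KF\|_{C^2}\le C\tau\|F\|_{C^2} .$$

For $r\ge3$, we separate the terms in which all derivatives fall on $F$. This gives

$$\|(\mathcal KF)^{(r)}\|_\infty\le\tau^{-1}(C\tau)^r\|F^{(r)}\|_\infty+C_{r,\tau}\|F\|_{C^{r-1}},$$

where $C$ is independent of $r$ and $\tau$.

For small $\tau$, the leading coefficients in both estimates are at most $1/2$, simultaneously for all $r$. By induction on $r$, the series $G=\sum_{i\ge0}\mathcal K^iF$ converges absolutely in every $C^r$. Hence $G\in\mathcal D$ and $F=G-\mathcal KG\in Z$. ∎
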